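# Performative Risk Control without a Sensitivity Bound: Safe Calibration in the Optimal Number of Deployments

Claude

*Autonomous unpublished manuscript*

## Abstract

Performative risk control calibrates a blackbox model while the population reacts to it, and requires every deployment along the way to be safe. The existing guarantee needs an advance bound on the strength of that reaction. We show that no such bound is needed for strategic populations. Our procedure reads the unlabeled model outputs of each cohort and throttles acceptance according to how far they have moved. With high probability, it controls risk at every deployment, for arbitrary manipulation costs, for actions that change outcomes, and for arbitrary unobserved dynamics of the population's shared incentive. In equilibrium, it rolls out a classifier in an instance-optimal number of rounds, up to a small margin in the risk level. It calibrates a threshold to accuracy $O(\epsilon)$ in $O(\Gamma\log(\gamma/\epsilon))$ deployments, and we prove a matching lower bound. Here $\gamma$ is the unknown Lipschitz constant of the risk, and $\Gamma\le1/\epsilon$ is of order $\log(1/\epsilon)$ under a margin condition. Procedures that fix acceptance probabilities in advance cannot achieve these guarantees.

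## 1 Introduction

Risk control post-processes a blackbox model so that its expected loss stays below a chosen level $\alpha$ (Bates et al., 2021; Angelopoulos et al., 2024). Its appeal is that the user needs to know nothing about the data distribution. That appeal is threatened when predictions are *performative* (Perdomo et al., 2020). If a lender relaxes its threshold, applicants adapt, and the calibration data no longer describe them.

Li et al. (2025) introduced Performative Risk Control (PRC) to address this problem. They relax a threshold $\lambda$ in small steps and reserve a guard $\tau|\lambda-\lambda'|$ for the reaction to each step. Every iterate is safe, and a threshold with risk within $\epsilon$ of $\alpha$ is found in order $\tau/\epsilon$ deployments. However, $\tau$ must dominate the sensitivity of the population, which the user must supply before deploying anything. The reaction must also be complete within one round. If either premise is wrong, the safety guarantee is lost.

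We replace this guard by one that is *measured*. When individuals respond to a common incentive, they cannot trade places unnoticed: every change in the labeled distribution leaves a proportional trace in the unlabeled histogram of model outputs. That histogram is available before decisions are made.

**Formalizing the goal.** Let $\rho_t$ be the expected average loss in round $t$, given the past, under the announced rule and the behavior it induces.

**Definition 1.1.** A procedure is *$(\alpha,\delta)$-safe* if, for all populations and incentive sequences described in Section 2,
$$\mathbb P(\rho_t\le\alpha\text{ for all }t\ge1)\ge1-\delta .$$

**Our contribution.** We construct a safe procedure and determine how fast safe procedures can be.

- Safety needs no bound on sensitivity or memory and no equilibrium assumption. For a model with $K$ outputs, the procedure certifies every post-processing of current risk at most $\alpha-\epsilon$ in all but $O_K(\epsilon^{-(K-1)})$ rounds. The exponent is optimal (Theorem 3.4).
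- For each population, an explicit number $N$ governs the rollout of a binary classifier. In equilibrium our procedure needs at most $N(\alpha-\epsilon)$ rounds, and every safe procedure needs at least $(1-\delta)N(\alpha)$ in expectation (Theorem 3.5).
- The minimax number of deployments for threshold calibration is $\Theta(\Gamma\log(\gamma/\epsilon))$, attained without knowing $\Gamma$ or $\gamma$ (Theorem 3.6). Under a margin condition this means polylogarithmically many deployments and $\tilde O(\epsilon^{-2})$ samples. The corresponding bounds for PRC are $O(\tau/\epsilon)$ and $\tilde O(\tau\epsilon^{-3})$.

These results use two ingredients that Li et al. do not: a choice model for individuals, and access to a cohort's outputs before deciding on it. Section 2.2 explains why neither can simply be dropped.

### 1.1 Related Work

**Performative prediction.** Brown et al. (2022) study populations with memory. Farina and Perdomo (2026) study performative stability with few deployments and unrestricted distribution maps. Stability does not bound the risk of each deployment. Our choice model is the random-cost version of strategic classification (Hardt et al., 2016), which Bracale et al. (2024a) use to estimate distribution maps. Bracale et al. (2024b) infer costs by optimal transport. Randomized classifiers and quotas are analyzed by Braverman and Garg (2020), Liu et al. (2022), and Penn and Patty (2025). Regulating quantities when the response to a price is uncertain is a classical idea (Weitzman, 1974).

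**Risk control under feedback.** Besides Li et al., the closest works are the following. Csillag et al. (2025) obtain coverage against a specified family of label-preserving manipulations. Mahrous and Di Pietro (2026) obtain coverage at a performative equilibrium when the sensitivity is below one. Prinster et al. (2026) calibrate policy changes through likelihood ratios, with a stable context distribution. Adaptive conformal inference (Gibbs and Candès, 2021) allows arbitrary shifts, for which it controls a long-run average. Safe exploration in the style of Sui et al. (2015) relies on known regularity constants.

**Bounds from monotone choice.** Lemma 3.1 is a one-sided form of the stability theorem of Bansil and Kitagawa (2020, Theorem 1.3) for semi-discrete optimal transport. It rests on their observation that exchanges between cells are acyclic. For two outputs it is the monotonicity argument of Imbens and Angrist (1994) and Lee (2009). Our contribution is the risk control procedure built on this inequality, together with the matching bounds on deployments.

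## 2 Setup

### 2.1 Setting and Notation

**Populations.** A blackbox model has outputs in $[K]=\{1,\dots,K\}$. An individual's *type* specifies, for each output $j$, a cost $C_j\in\mathbb R\cup\{\infty\}$ of obtaining it, and the record $z_j$ (features and outcome) that the individual would then have. At least one cost is finite. Facing an *incentive* $w\in\mathbb R^K$, the individual obtains
$$J(w)=\arg\max_j\,(w_j-C_j),$$
breaking ties by a fixed priority order that is part of the type. A *population* is an arbitrary law of types. Since outcomes may depend on $j$, both gaming and true improvement are allowed. Different models may have unrelated populations.

**Decisions.** There is a finite set $\mathcal A$ of decisions and a loss $\ell(z,d)\in[0,1]$. One decision, called rejection, always has zero loss. A *post-processing* $\pi$ takes decision $d$ on output $j$ with probability $\pi(d\mid j)$.

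**Protocol.** Round $t$ has four steps.

1. We announce a model and a rule that maps output histograms to post-processings.
2. An unobserved incentive $w_t$ forms. It may depend arbitrarily on the past and on the announcement.
3. A fresh i.i.d. cohort of $n_t$ individuals responds to $w_t$. We see its output histogram $\hat\mu_t$ and apply the resulting post-processing $\pi_t$.
4. The cohort's records are revealed.

As in PRC, one public rule applies to everyone. Let $\mathcal F_{t-1}$ contain everything up to step 2. For a fresh individual, put
$$\mu_{t,j}=\mathbb P(J(w_t)=j),\qquad L_t(j,d)=\mathbb E\big[\ell(z_j,d)\mathbf 1\{J(w_t)=j\}\big],$$
and let $\hat L_t(j,d)$ be the corresponding cohort average. Then
$$R_t(\pi)=\sum_{j,d}\pi(d\mid j)L_t(j,d),\qquad \rho_t=\mathbb E\Big[\sum_{j,d}\pi_t(d\mid j)\hat L_t(j,d)\,\Big|\,\mathcal F_{t-1}\Big].$$
Throughout, $0<\alpha\le1/2$, $0<\epsilon\le\min\{\alpha/8,1/36\}$ and $0<\delta\le\epsilon/16$. We write $\mathrm{TV}$ for total variation distance.

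### 2.2 Desiderata and Significance

**Safety without tuning.** Definition 1.1 contains no constant describing the population. The incentive can reflect mistaken or delayed beliefs, peer effects, or a new tool that lowers everyone's cost by the same amount. Individual valuations, and individual perception errors with a fixed law, are absorbed into the costs.

**Tightness in few deployments.** We want to end with an ordinary threshold whose risk is close to $\alpha$. Regularity may affect whether and when we get there, but it must not affect safety.

**What is assumed.** For an accept/reject classifier, the distribution induced by each threshold is unrestricted, because each threshold has its own population. The substantive assumption is that a cohort shares one incentive. Some assumption of this kind is necessary: if two hidden groups had unrelated incentives, a harmful group could replace a harmless one at any moment with no visible change. Looking at the current cohort is also necessary (Proposition 3.7).

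## 3 Throttled Risk Control

### 3.1 The Procedure

For histograms $\mu,\mu'$, let
$$\Delta_j(\mu,\mu')=\sum_{i\ne j}(\mu_i-\mu'_i)_+$$
be the total shrinkage of the outputs other than $j$. Set $c=\epsilon/(16K)$, and use cohorts of size
$$n_t\ge 2c^{-2}\log\frac{(2^K+2K|\mathcal A|)\,t(t+1)}{\delta}.$$

> **Throttled Risk Control.** After seeing $\hat\mu_t$, set $U_t(j,d)=0$ if $d$ is rejection, and otherwise
> $$U_t(j,d)=4c+\min\Big\{\hat\mu_{t,j},\ \min_{s}\big[\hat L_s(j,d)+\Delta_j(\hat\mu_s,\hat\mu_t)\big]\Big\},$$
> where $s$ ranges over earlier rounds with the same model. Call $\pi$ *certified* if
> $$\sum_{j,d}\pi(d\mid j)U_t(j,d)\le\alpha-\delta .$$
> Apply any certified post-processing.

Rejecting everyone is always certified. The term $\Delta_j$ replaces the guard of PRC, as the following lemma justifies.

**Lemma 3.1 (Shifts are visible).** If incentives $w,w'$ produce output distributions $\mu,\mu'$, then for every $j$,
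$$\mathbb P\big(J(w')=j,\ J(w)\ne j\big)\le\Delta_j(\mu,\mu')\le \mathrm{TV}(\mu,\mu').$$

### 3.2 Technical Details

**Binary classifiers.** Suppose that the outputs are *pass* and *fail*. Failing applicants are rejected, and passing applicants are accepted with probability $a_t$. The incentive reduces to one number $b_t$, which we interpret as the believed acceptance probability. An applicant passes if and only if $r\le b_t$, where $r=C_{\rm pass}-C_{\rm fail}$. Let $y\in[0,1]$ be the loss from accepting the applicant after passing. The joint law of $(r,y)$ is unrestricted. Define
$$m(b)=\mathbb P(r\le b),\qquad L(b)=\mathbb E[y\mathbf 1\{r\le b\}],\qquad H(b)=m(b)-L(b).$$
All three functions are nondecreasing. The performative risk of the unthrottled classifier is $R=L(1)$.

Number the rounds from the adoption of the classifier, while cohort sizes follow the global count. Let $\hat m_t,\hat L_t$ be the cohort versions of $m(b_t),L(b_t)$, with $\hat m_0=\hat L_0=0$. The largest certified acceptance probability is the *throttle*
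$$a_t=\min\Big\{1,\frac{\alpha-\delta}{U_t}\Big\},\qquad U_t=4c+\min_{0\le s<t}\big[\hat L_s+(\hat m_t-\hat m_s)_+\big].\tag{1}$$

**Responsiveness.** To learn the risk of full deployment, we need the population to notice eventually that acceptance has become likely. Let $\bar a_t$ be the expected value of $a_t$, given $\mathcal F_{t-1}$, when one applicant passes and the others respond to $b_t$. For every rule,
$$\rho_t=\bar a_tL(b_t).\tag{2}$$

**Assumption 3.2 (Lag at most $D$).** The function $m$ is continuous on $[0,1]$, all $b_t$ lie in $[0,1]$, and $b_t\ge\min\{\bar a_t,a_{t-1},\dots,a_{t-D}\}$ for $t>D$.

This assumption is never used for safety. The case $D=0$ includes every *equilibrium*, meaning $b_t=\bar a_t$. An equilibrium exists because $\bar a_t$ is a polynomial in $m(b_t)$ with values in $[0,1]$. In lower bounds we select the largest equilibrium, which depends only on the rule and on $m$.

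**The ladder.** Put $g=1-\delta$. The next definition describes how far acceptance can rise if every applicant not yet shown to be harmless is presumed harmful.

**Definition 3.3.** For a level $\beta>0$, set $H_0=0$ and, for $i\ge1$,
$$q_i=\max\{b\in[0,g]:\ b\,(m(b)-H_{i-1})\le\beta\},\qquad H_i=H(q_i).$$
The *ladder length* is $N(\beta)=\inf\{i:q_i=g\}$.

Let $\kappa\in[1,\infty]$ satisfy the margin condition $m(1)-m(b)\le\kappa(1-b)$ for $b\in[0,1)$. It limits the mass of applicants for whom passing is barely worthwhile. Define
$$\Gamma=\frac\kappa\alpha\log\Big(1+\frac{\alpha}{\kappa\epsilon}\Big)\le\frac1\epsilon,$$
with $\Gamma=1/\epsilon$ when $\kappa=\infty$.

**Calibrating a threshold.** Consider binary classifiers indexed by $\lambda\in[0,1]$, with risks $R(\lambda)$ and a safe end $R(1)=0$. The function $R$ need not be monotone.

> **Algorithm 1 (Calibration).**
>
> *Test$(\lambda)$.* Run (1) on classifier $\lambda$. After round $t$, stop with verdict *high* if $\hat L_t\ge\alpha-3\epsilon$. Otherwise stop with verdict *low* if $t>D$ and $U_{t-D},\dots,U_t\le\alpha-\epsilon$.
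>
> 1. If Test$(0)$ is low, return $0$. Otherwise set $[\lambda^-,\lambda^+]=[0,1]$.
> 2. Test the midpoint $\lambda$. If it is high, set $\lambda^-=\lambda$. If it is low and its last $\hat L_t$ is at least $\alpha-6\epsilon$, return $\lambda$. Otherwise set $\lambda^+=\lambda$. Repeat this step.
> 3. Keep (1) in force for the returned classifier.

### 3.3 Theoretical Guarantees

**Theorem 3.4 (Safety and tracking).**

(i) Throttled Risk Control is $(\alpha,\delta)$-safe, however the models and certified post-processings are chosen. With probability at least $1-\delta$, also $R_t(\pi_t)\le\alpha$ for all $t$.

(ii) On the same event, in all but $(1+8K/\epsilon)^{K-1}$ of the rounds using a given model, every $\pi$ with $R_t(\pi)\le\alpha-\epsilon$ is certified.

(iii) For each $K\ge2$ there is a constant $A_K>0$ with the following property. For some population and some incentive sequence of length at least $A_K\epsilon^{-(K-1)}$, accepting exactly the applicants with output $1$ has risk $\alpha-\epsilon$ in every round. Yet in each of these rounds, with probability at least $1-\delta$, the rule announced by any safe procedure accepts such an applicant with probability at most $1-3\epsilon$.

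Next, fix a binary classifier. Its *rollout time* $T$ is the first round with $b_t\ge g$. In equilibrium, this is the first round in which a passing applicant is accepted with probability at least $1-\delta$. The lower bounds below allow arbitrary cohort sizes and arbitrary rules for accepting passing applicants.

**Theorem 3.5 (Instance-optimal rollout).** Fix any population with $m$ continuous on $[0,1]$.

(i) Under Assumption 3.2, the throttle has $T\le(D+1)N(\alpha-\epsilon)$ with probability at least $1-\delta$. If $R\le\alpha-2\epsilon$, then $N(\alpha-\epsilon)\le2\Gamma+1$.

(ii) In equilibrium, every $(\alpha,\delta)$-safe procedure has $\mathbb E\,T\ge(1-\delta)N(\alpha)$.

Call a family of classifiers *$(\gamma,\kappa)$-regular*, with $\gamma\ge1$, if $R$ is $\gamma$-Lipschitz and each classifier has continuous $m$, margin constant $\kappa$, and $m(1)-m(g)\le\epsilon/2$. The last condition follows from $\delta\le\epsilon/(2\kappa)$, and cohort sizes depend only logarithmically on $1/\delta$.

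**Theorem 3.6 (Optimal calibration).**

(i) Algorithm 1 is $(\alpha,\delta)$-safe for every family. Suppose that the family is $(\gamma,\kappa)$-regular and Assumption 3.2 holds. Then, with probability at least $1-\delta$, the algorithm stops within
$$(D+1)(2\Gamma+2)\big(2+\log_2(\gamma/\epsilon)\big)$$
deployments and returns $\hat\lambda$ with
$$R(\hat\lambda)\le\alpha,\qquad\text{and}\qquad R(\hat\lambda)\ge\alpha-7\epsilon\ \text{ unless }\hat\lambda=0.\tag{3}$$
Moreover, $a_t=1$ in all later rounds, so the final classifier runs unthrottled.

(ii) Let $\gamma\ge\max\{1,216\epsilon\}$ and $1\le\kappa\le\epsilon/(2\delta)$. Consider an $(\alpha,\delta)$-safe procedure that deploys one rational threshold per round. Suppose that, in equilibrium and on every $(\gamma,\kappa)$-regular family, it achieves (3) within $T$ rounds with probability at least $3/4$. Then $T\ge A\,\Gamma\log(\gamma/\epsilon)$ for an absolute constant $A>0$.

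The lower bound holds even if the procedure is told $\gamma$ and $\kappa$. Algorithm 1 uses neither.

Finally, call a procedure *posted* if it fixes $a_t$ before seeing cohort $t$, so that $b_t=a_t$ in equilibrium.

**Proposition 3.7 (Posted rules cannot get started).** Let $r$ be uniform on $(\alpha,\alpha+\nu)$, where $0<\nu\le1/4$, and let $y=0$. With probability at least $1-\delta$, a safe posted procedure never uses $a_t>\alpha$. For the same population, $N(\alpha-\epsilon)\le1+1/(\alpha-\epsilon)$.

## 4 Extension

**Selecting among whole models.** Li et al. note that moving a threshold can be less effective than changing the model. Our test needs no relation between successive classifiers, so they may be retrained arbitrarily.

**Corollary 4.1.** Run Test on $k$ adaptively chosen binary classifiers, each satisfying Assumption 3.2, the margin condition, and $m(1)-m(g)\le\epsilon/2$. Among those with a low verdict, select the one with the largest last $\hat m_t$. This procedure is safe. With probability at least $1-\delta$, it uses at most $k(D+1)(2\Gamma+2)$ deployments, and the selected classifier has risk at most $\alpha$. Its pass rate $m(1)$ is at least that of every tested classifier with risk below $\alpha-4\epsilon$, minus $\epsilon$.

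Applied to a grid of thresholds, this also reaches safe thresholds that lie beyond a stretch of unsafe ones.

**Soft classifiers.** If actions do not change outcomes, the outputs need not be discrete. Let $h:\mathcal X\to[0,1]$ be any function on any feature space, and accept features $x$ with probability $a_th(x)$. Suppose that each type chooses a maximizer $x(b)$ of $b\,h(x)-C(x)$ and has a fixed loss $y$. Redefine $m(b)=\mathbb E\,h(x(b))$ and $L(b)=\mathbb E[y\,h(x(b))]$, and define $\bar a_t$ for an applicant with $h=1$.

**Proposition 4.2.** With these definitions, part (i) of each of Theorems 3.4–3.6 holds for the throttle (1), with the cohort sizes of the binary case.

## 5 Examples

**Free manipulation.** In the credit simulation of Li et al., an applicant shifts the score by a fixed amount whenever that suffices to pass. In our notation $r\in\{0,\infty\}$, so $m$ and $L$ are constant on $[0,1]$. Hence $N(\beta)\le2$ whenever $R\le\beta$. Any threshold with risk at most $\alpha-\epsilon$ is rolled out in two equilibrium rounds, however sensitive the population is.

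**A tipping point.** Let $\alpha=0.1$ and $\epsilon=0.01$. Suppose that 5% of applicants always pass and default. Another 50% repay and have $r$ spread over a very short interval ending at $0.8$. The rest never pass. Nothing observed below the tipping point reveals whether the second group will repay after adapting. Each rung inside the interval admits a further mass of about $\beta/0.8-0.05$, which gives $N(0.1)=7$ and $N(0.09)=9$. The throttle therefore needs at most nine equilibrium rounds, and no safe procedure averages fewer than $7(1-\delta)$. Neither number grows as the interval shrinks.

## 6 Conclusion

For populations that respond to a shared incentive, the guard in performative risk control can be computed from unlabeled data. The resulting procedure is safe without a sensitivity bound and is optimal in its number of deployments. Its main limitation is that hidden subgroups with different reaction delays fall outside the model. Our lower bounds concern procedures that see each cohort through the single model in force. Richer mechanisms might be faster.

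## A Proofs

### A.1 Safety and tracking

*Proof of Lemma 3.1.* Write $J=J(w)$, $J'=J(w')$ and $v=w'-w$. Adding the two optimality inequalities gives $v_{J'}\ge v_J$. If equality holds, then $J$ and $J'$ are optimal under both incentives, and the fixed priority order forces $J=J'$. So anyone who switches moves to an output with strictly larger $v$.

Let $S=\{i:v_i<v_j\}$. Nobody moves into $S$ from outside it, and everyone who moves to $j$ comes from $S$. Hence
$$\mathbb P(J'=j\ne J)\le\mathbb P(J\in S,\ J'\notin S)=\mu(S)-\mu'(S)\le\Delta_j(\mu,\mu'),$$
where the last step uses $j\notin S$. Finally, $\mathrm{TV}(\mu,\mu')=\sum_i(\mu_i-\mu_i')_+\ge\Delta_j(\mu,\mu')$. ∎

An individual who chooses $j$ under both incentives has the same record under both. Thus, for any two rounds with the same model,
$$L_t(j,d)\le L_s(j,d)+\Delta_j(\mu_s,\mu_t).\tag{4}$$

*Proof of Theorem 3.4(i).* Let $G_t$ be the event that $\mathrm{TV}(\hat\mu_t,\mu_t)\le c$ and $|\hat L_t(j,d)-L_t(j,d)|\le c$ for all $j,d$. Hoeffding's inequality, with a union bound over subsets of $[K]$ and pairs $(j,d)$, gives
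$$\mathbb P(G_t^c\mid\mathcal F_{t-1})\le\frac{\delta}{t(t+1)}.$$
So $G=\bigcap_tG_t$ has probability at least $1-\delta$.

On $G_s\cap G_t$ we have $|\Delta_j(\hat\mu_s,\hat\mu_t)-\Delta_j(\mu_s,\mu_t)|\le2c$. Combine this with (4) and with $\hat L_t(j,d)\le\hat\mu_{t,j}$. On $\bigcap_{s\le t}G_s$, both $L_t(j,d)$ and $\hat L_t(j,d)$ are then at most $U_t(j,d)$. Hence a certified post-processing has population risk and cohort risk at most $\alpha-\delta$.

The event $\bigcap_{s<t}G_s$ belongs to $\mathcal F_{t-1}$, and losses are at most one. On that event,
$$\rho_t\le\alpha-\delta+\mathbb P(G_t^c\mid\mathcal F_{t-1})\le\alpha .$$
Both claims therefore hold on $G$. ∎

*Proof of Theorem 3.4(ii).* Work on $G$. Suppose that an earlier round $s$ with the same model has $\mathrm{TV}(\mu_s,\mu_t)\le\epsilon/(4K)$. Using (4) with $s$ and $t$ exchanged,
$$U_t(j,d)\le L_s(j,d)+\Delta_j(\mu_s,\mu_t)+7c\le L_t(j,d)+\frac{\epsilon}{2K}+7c=L_t(j,d)+\frac{15\epsilon}{16K}.$$
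Since $\delta\le\epsilon/16$, every $\pi$ with $R_t(\pi)\le\alpha-\epsilon$ is certified.

The distributions $\mu_t$ of the remaining rounds are pairwise more than $\epsilon/(4K)$ apart. They lie in a ball of radius one in a normed affine space of dimension $K-1$. Comparing volumes bounds their number by $(1+8K/\epsilon)^{K-1}$. ∎

### A.2 Climbing the ladder

In the binary case $c=\epsilon/32$. The set of $b\in[0,1]$ with $b(m(b)-H_{i-1})\le\beta$ is a closed interval containing $0$. By induction, $q_i$ and $H_i$ are nondecreasing in $i$. If $q_i<g$, continuity gives
$$q_i\,(m(q_i)-H_{i-1})=\beta,\qquad b\,(m(b)-H_{i-1})>\beta\quad\text{for }b\in(q_i,1].\tag{5}$$

Forcing one applicant to pass raises $\hat m_t$ by at most $1/n_t\le c/2$. By Hoeffding's inequality, in the experiment defining $\bar a_t$,
$$\hat m_t\le m(b_t)+c\quad\text{with probability at least }1-e^{-n_tc^2/2}\ge g.\tag{6}$$

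**Lemma A.1.** Take $\beta=\alpha-\epsilon$. Under Assumption 3.2 and on $G$, for every $i\ge1$ some round $t\le(D+1)i$ has $b_t\ge q_i$.

*Proof.* We use induction on $i$. Suppose that $b_t<q_i$ for all $t\le(D+1)i$. If $i>1$, choose $s\le(D+1)(i-1)$ with $b_s\ge q_{i-1}$. If $i=1$, take $s=0$ and read $m(b_0)=L(b_0)=0$.

Consider a round $t$ with $(D+1)(i-1)<t\le(D+1)i$. Whenever $\hat m_t\le m(b_t)+c$, formula (1) gives
$$U_t\le L(b_s)+m(q_i)-m(b_s)+7c\le m(q_i)-H_{i-1}+7c.$$
Therefore $q_iU_t\le\beta+7c\le\alpha-2\delta\le g(\alpha-\delta)$. Since also $q_i\le g$, this yields $a_t\ge q_i/g$.

On $G$, the bound applies to the realized $a_t$ in all $D+1$ of these rounds. By (6), it also gives $\bar a_t\ge q_i$. Assumption 3.2 at $t=(D+1)i$ now gives $b_t\ge q_i$, a contradiction. ∎

**Lemma A.2.** Take $\beta=\alpha-\epsilon$. If $q_k<g$ and $L(q_i)\le\alpha-2\epsilon$ for $1\le i<k$, then $k\le2\Gamma$.

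*Proof.* Put $Z_0=m(1)$ and $Z_i=m(1)-m(q_i)$, and read $L(q_0)=0$. For $i\le k$, (5) and the margin condition give
$$Z_{i-1}-Z_i=\frac\beta{q_i}-L(q_{i-1})\ge\beta(1-q_i)+\epsilon\ge\frac\beta\kappa Z_i+\epsilon .$$
If $\kappa=\infty$, summing gives $k\le1/\epsilon$. Otherwise $Z_i+\epsilon\kappa/\beta$ shrinks by a factor of at least $1+\beta/\kappa$ at each step. As $0\le Z_i\le1$,
$$(1+\beta/\kappa)^k\le1+\frac{\beta}{\kappa\epsilon}.$$
Since $\beta/\kappa\le1/2$ and $\beta\ge7\alpha/8$, we have $\log(1+\beta/\kappa)\ge\alpha/(2\kappa)$. The claim follows. ∎

These two lemmas prove Theorem 3.5(i).

### A.3 Calibration and extensions

**Lemma A.3.** Suppose that Assumption 3.2 holds and $m(1)-m(g)\le\epsilon/2$. On $G$, Test stops within $(D+1)(2\Gamma+2)$ rounds. A high verdict implies $R\ge\alpha-4\epsilon$. A low verdict in round $t$ implies $b_t\ge g$, $|\hat L_t-R|\le\epsilon$ and $R\le\alpha-2\epsilon$, and the throttle equals one in all later rounds.

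*Proof.* First suppose that a round $s$ has $b_s\ge g$ and $\hat L_s<\alpha-3\epsilon$. Then every later round satisfies
$$U_t\le\hat L_s+m(1)-m(g)+6c\le\alpha-\epsilon,\qquad\text{so that } a_t=1.\tag{7}$$

Let $k=\lfloor2\Gamma\rfloor+1$, and suppose that the test has not stopped after $(D+1)k$ rounds. By Lemma A.1, one of these rounds has $b_s\ge q_k$. Since the test did not stop there, $L(q_k)\le\hat L_s+c\le\alpha-2\epsilon$. Lemma A.2 forces $q_k=g$. By (7), the test stops within $D+1$ further rounds.

A high verdict gives $R\ge L(b_t)\ge\hat L_t-c\ge\alpha-4\epsilon$.

At a low verdict, $a_{t-D}=\dots=a_t=1$. The quantity $U_t$ is a nondecreasing, $1$-Lipschitz function of $\hat m_t$, and the realized $\hat m_t$ is at least $m(b_t)-c$. So any pass rate of at most $m(b_t)+c$ would have given $U_t\le\alpha-\epsilon+2c\le\alpha-\delta$. By (6), $\bar a_t\ge g$, and hence $b_t\ge g$. It follows that $|\hat L_t-R|\le c+\epsilon/2\le\epsilon$, and so $R\le\alpha-2\epsilon$. The last claim is (7). ∎

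*Proof of Theorem 3.6(i).* Safety is Theorem 3.4(i). Work on $G$. By Lemma A.3, any returned threshold satisfies (3) and is never throttled again. Throughout step 2,
$$R(\lambda^-)\ge\alpha-4\epsilon\qquad\text{and}\qquad R(\lambda^+)<\alpha-5\epsilon .$$
Thus $\lambda^+-\lambda^->\epsilon/\gamma$, and the interval is halved fewer than $\log_2(\gamma/\epsilon)$ times. There are two further tests, the first and the last. Lemma A.3 bounds the length of each test. ∎

*Proof of Corollary 4.1.* Apply Theorem 3.4(i) and Lemma A.3. Every classifier with $R<\alpha-4\epsilon$ receives a low verdict. At a low verdict, $b_t\ge g$, so $m(1)-\epsilon/2-c\le\hat m_t\le m(1)+c$. The selection therefore loses at most $\epsilon/2+2c\le\epsilon$ in pass rate. ∎

*Proof of Proposition 4.2.* Adding optimality inequalities gives $(b'-b)\big(h(x(b'))-h(x(b))\big)\ge0$ for each type. Hence $L$ and $m-L$ are nondecreasing, which implies
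$$L(b')\le L(b)+(m(b')-m(b))_+\qquad\text{for all }b,b'.$$
This replaces (4). The binary upper bounds used only these facts and Hoeffding's inequality for $\hat m_t$ and $\hat L_t$, which remain averages of i.i.d. variables in $[0,1]$. ∎

### A.4 Lower bounds

*Proof of Theorem 3.5(ii).* Use the ladder at level $\alpha$, and fix $1\le i<N(\alpha)$. Consider the first round with $b_t>q_{i-1}$; for $i=1$, take round one. Say that rung $i$ is *skipped* if this round exists and has $b_t>q_i$.

Modify the population by setting $y=1$ for all types with $r>q_{i-1}$, or for all types if $i=1$. Leave the costs and the records of failing applicants unchanged. No modified type passes before the round in question. So the history, the announced rule and its equilibrium have the same law under both populations, up to and including that announcement.

If rung $i$ is skipped, then by (2) and (5) the modified population has
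$$\rho_t=b_t\,(m(b_t)-H_{i-1})>\alpha .$$
By safety, each rung is skipped with probability at most $\delta$.

If $T<\infty$, every unskipped rung accounts for a round before $T$ with $b_t\in(q_{i-1},q_i]$, reading $q_0=-\infty$. These rounds are distinct. Thus $T$ is always at least one plus the number of unskipped rungs, and $\mathbb E\,T\ge1+(1-\delta)(N(\alpha)-1)$. ∎

*Proof of Theorem 3.6(ii).* We hide the information needed for bisection at the top of a long ladder. We then show that the ladder must be climbed for many thresholds.

**Step 1: a long ladder.** In the base population, mass $\alpha-8\epsilon$ always passes and has $y=1$. Mass $1/2$ has $y=0$ and $r$ uniform on $[q_0,1]$, where $q_0=1-1/(2\kappa)$. The rest never pass.

Let $q_1,q_2,\dots$ be the ladder at level $\alpha$. Note that $q_1\ge q_0\ge1/2$ and $H(q_0)=0$. With $x_i=1-q_i$, the defining inequality of $q_{i+1}$ gives
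$$\kappa(x_i-x_{i+1})\le\frac{\alpha}{q_{i+1}}-\alpha+8\epsilon\le2\alpha x_{i+1}+8\epsilon .$$
Hence $x_i+4\epsilon/\alpha\le(1+2\alpha/\kappa)(x_{i+1}+4\epsilon/\alpha)$.

By (5), each rung below $g$ lowers $\kappa x_i$ by at least $8\epsilon$, so the ladder reaches $g$. Since $\kappa\delta<9\epsilon\le\kappa x_0$, there is a last index $I\ge0$ with $\kappa x_I\ge9\epsilon$, and $q_I<g$. Then
$$\Big(1+\frac{2\alpha}\kappa\Big)^{I+1}\ge\frac{\alpha/2+4\epsilon\kappa}{9\epsilon\alpha+4\epsilon\kappa}\ge1+\frac{\alpha}{36\kappa\epsilon}.$$
Taking logarithms and using $\log(1+u/36)\ge\frac1{36}\log(1+u)$ gives $I+1\ge\Gamma/72$.

**Step 2: many informative thresholds.** Let $Q=\lfloor\gamma/(18\epsilon)\rfloor\ge12$, and split $[0,1/2]$ into $Q$ equal intervals. Let $\psi_j$ equal $9\epsilon$ to the left of interval $j$, equal $0$ to its right, and interpolate linearly on it.

Define family $j$ as follows. For $\lambda\le1/2$, take the base population, but give loss $\psi_j(\lambda)/(\kappa x_I)$ to the types with $r\in(q_I,1]$. Then $R(\lambda)=\alpha-8\epsilon+\psi_j(\lambda)$. For $\lambda>1/2$, multiply the base losses by $2(1-\lambda)$. Records reveal only the output and, for a passing applicant, the loss. Each family is $(\gamma,\kappa)$-regular, and (3) holds only in the interior of interval $j$.

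Call $\lambda\le1/2$ *informative* once it has had a round with $b_t>q_I$. Fix the procedure's randomness and all sampled values of $r$. The run then depends on $j$ only through $\psi_j(\lambda)$ at informative thresholds. For a given $\lambda$, this takes at most three values as $j$ varies.

Put $M=\lfloor\log_3(Q/4)\rfloor+1\ge2$. Runs with fewer than $M$ informative thresholds produce at most $3^{M-1}\le Q/4$ answers, each correct for at most one $j$. Now draw $j$ uniformly. With probability at least $3/4-1/4=1/2$, at least $M$ thresholds become informative within $T$ rounds. Call this event $E$. In particular, $T\ge M$.

**Step 3: the climbs cannot be shortened.** Suppose that $I\ge1$ and $T\le MI/4$. For $1\le i\le I$, consider the thresholds $\lambda\le1/2$ that have a round with $b_t>q_{i-1}$ within the first $T$ rounds. Let $o_i$ count those whose first such round skips rung $i$, and let $k_i$ count the others.

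Each threshold counted by $k_i$ uses a round with $b_t\in(q_{i-1},q_i]$, so $\sum_ik_i\le T$. On $E$, we have $k_i+o_i\ge M$ for every $i$. Hence, on $E$, at least half of the indices $i$ satisfy $k_i\le M/2\le o_i$.

Draw $i$ uniformly, and mark each rational $\lambda\le1/2$ independently with probability $1/M$. At marked thresholds, set $y=1$ for all $r>q_{i-1}$. Couple the run on this modified family with the original run. They agree until a marked threshold first has $b_t>q_{i-1}$. If that round skips rung $i$, it is unsafe by (2) and (5).

So the modified run is unsafe whenever none of the $k_i$ thresholds is marked and at least one of the $o_i$ thresholds is. The marks are independent of the original run. The overall probability of an unsafe round is therefore at least
$$\frac12\cdot\frac12\cdot\Big(1-\frac1M\Big)^{M/2}\Big(1-\Big(1-\frac1M\Big)^{M/2}\Big)\ge\frac{1-e^{-1/2}}8>\delta .$$
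Some fixed choice of $j$, $i$ and marks thus violates safety, a contradiction.

We conclude that $T\ge\max\{M,MI/4\}\ge M(I+1)/5\ge M\Gamma/360$. Finally, $M$ is at least an absolute constant times $\log(\gamma/\epsilon)$. ∎

*Proof of Theorem 3.4(iii).* Let mass $\alpha-\epsilon$ be fixed at output $1$, with loss one if accepted. The remaining *mobile* individuals have zero loss, and their values $-C_j$ are independent standard Gumbel variables. Their output distribution under $w$ is then proportional to $(e^{w_j})_j$. Records reveal only the output and the loss.

Put $\theta=4\epsilon/(1-\alpha+\epsilon)\le8\epsilon\le1/4$. By a volume bound, there are at least $A_K\epsilon^{-(K-1)}$ strictly positive probability vectors $p^1,p^2,\dots$ with first coordinate at least $1/2$ and pairwise TV distance above $6\theta$. Order them by nondecreasing first coordinate, and use the incentives $w_t=\log p^t$. Accepting output $1$ has risk $\alpha-\epsilon$ throughout.

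Fix $t$, and put $u^*=(p^t-\theta e_1)/(1-\theta)$, where $e_1$ is the first unit vector. Build a second population by replacing a fraction $\theta$ of the mobile individuals with *sleepers*. A sleeper has loss one at output $1$ and zero elsewhere, and has costs
$$C_1=\log u_1^*-\xi_1,\qquad C_j=\log u^*_j+\xi_j\quad(j\ne1).$$
Here the $\xi_j$ are independent and uniform on $(0,\zeta)$, with $\zeta>0$ chosen so that $e^{2\zeta}(1+4\theta)\le1+5\theta$. Under the incentive $\log u^*$, all sleepers choose output $1$, and the mobile output distribution is $p^t$.

For each $s<t$, some incentive produces the mobile distribution $p^s$ in the second population. Indeed, the mobile average $\Phi(w)=\mathbb E\max_j(w_j-C_j)$ is convex and differentiable, and its gradient is the output distribution. Because $p^s$ is strictly positive, $\Phi(w)-\langle p^s,w\rangle$ is coercive modulo constant vectors. A minimizer is the required incentive.

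We claim that no sleeper chooses output $1$ under this incentive. Let $u$ be the output distribution of the Gumbel individuals. Since $(1-\theta)u_1\le p_1^s\le p_1^t$,
$$\frac{u_1}{u_1^*}\le\frac{p_1^t}{p_1^t-\theta}\le1+4\theta .$$
If a sleeper chose output $1$, then $u_j/u_j^*\le e^{2\zeta}u_1/u_1^*\le1+5\theta$ for every $j$. This would give $\mathrm{TV}(u,u^*)\le5\theta$ and $\mathrm{TV}(p^s,p^t)\le6\theta$, contrary to the separation.

The two populations therefore yield the same law for all data before round $t$ and for the outputs in round $t$. In the second population, output $1$ carries loss mass $\alpha+3\epsilon$ in round $t$. So, with probability at least $1-\delta$, a safe procedure announces a rule that accepts this output with probability at most $\alpha/(\alpha+3\epsilon)\le1-3\epsilon$. ∎

*Proof of Proposition 3.7.* Let $a^*$ be the first posted value above $\alpha$, with $a^*=0$ if there is none. Nobody passes before that round. Keeping the law of failing records fixed, the law of $a^*$ is thus the same for every width $\nu$, and for both $y=0$ and $y=1$.

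When $y=1$ and $a^*\ge\alpha+\nu$, that round has risk $a^*>\alpha$. Safety gives $\mathbb P(a^*\ge\alpha+\nu)\le\delta$ for every $\nu\in(0,1/4]$. Letting $\nu\downarrow0$ proves the first claim.

For the second claim, $L=0$. By (5), each rung below $g$ increases $H_i$ by at least $\alpha-\epsilon$, so there are at most $1/(\alpha-\epsilon)$ such rungs. ∎
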